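\documentclass[10pt]{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amsmath, amssymb, amsthm, enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pt}{\mathcal{P}_2(\R^d)}
\newcommand{\Tb}{\overline{\mathcal{T}}_2}
\newcommand{\Wb}{\overline{\mathcal{W}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\slope}{|\partial\mathcal{E}|}
\newcommand{\grad}{\overline{\nabla}\mathcal{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

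\title[A JKO theorem for barycentric OT]{A Jordan--Kinderlehrer--Otto theorem for barycentric optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct gradient flows for the quadratic barycentric weak transport cost. Let $m$ be any probability measure on $\R^d$ with a sub-Gaussian tail, discrete or not. From every initial law of finite entropy, the minimizing movement scheme for the entropy relative to $m$ converges to a unique flow, which solves a Fokker--Planck inequality with a convexity constraint. No curvature assumption is needed. The entropy decays exponentially along all such flows if and only if $m$ satisfies the convex logarithmic Sobolev inequality, and the constants agree. For suitable initial laws we prove dimension-free error bounds, both in the time step and under perturbations of $m$. Existence of flows, and convergence of the energy to its minimum at rate $1/t$, hold for all convex energies with compact sublevel sets in the quadratic Wasserstein space.
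\end{abstract}

\maketitle

\section{Introduction and main results}

Let $m=e^{-V}\dd x$ be a probability measure on $\R^d$, and write $H(\cdot|m)$ for the relative entropy and $\mathcal T_2$ for the quadratic transport cost. Jordan, Kinderlehrer and Otto \cite{JKO98} showed, under suitable assumptions on $V$, that the scheme
\begin{equation}
    \mu^\tau_{k+1}\in\argmin_{\nu}\Big\{H(\nu|m)+\frac{1}{2\tau}\mathcal T_2(\mu^\tau_k,\nu)\Big\}
    \tag{JKO}
\end{equation}
converges as $\tau\to0$ to the solution of the Fokker--Planck equation
\begin{equation}\label{eq:FP}
    \partial_t\mu_t=\mathrm{div}(\mu_t\nabla u_t),\qquad \mu_t=e^{u_t}m.
    \tag{FP}
\end{equation}
The Benamou--Brenier formula \cite{BB00} supplies the geometry behind this result. It assigns a speed to curves of measures, and \eqref{eq:FP} is the steepest descent of the entropy for that speed; see \cite{AGS08} for the general theory.

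In this paper we replace $\mathcal T_2$ by the barycentric cost of \cite{GRST17},
\begin{equation}\label{eq:WOT}
    \Tb(\mu,\nu):=\inf_{X\sim\mu,\;Y\sim\nu}\E\big[|\E[Y|X]-X|^2\big],
    \qquad \Wb:=\Tb^{\,1/2}.
    \tag{WOT}
\end{equation}
Guo, Nilsson and Wiesel \cite[Theorem 1]{GNW25} proved the Benamou--Brenier formula
\begin{equation}\label{eq:BB}
    \Tb(\mu,\nu)=\inf\Big\{\E\int_0^1|v_t|^2\dd t:\ \dd X_t=v_t\dd t+\sigma_t\dd B_t,\ X_0\sim\mu,\ X_1\sim\nu\Big\},
\end{equation}
where $v$ and $\sigma$ are square integrable; see also Gozlan, Le Gouic and Samson \cite{GLS25}. Curves of measures thus have a second notion of speed, in which drift is charged and martingale motion is free. Our aim is to determine the corresponding steepest descent. For an energy $\En:\Pt\to(-\infty,\infty]$ we study the scheme
\begin{equation}\label{eq:WJKO}
    \mu^\tau_0=\mu_0,\qquad
    \mu^\tau_{k+1}\in\argmin_{\nu}\Big\{\En(\nu)+\frac{1}{2\tau}\Tb(\mu^\tau_k,\nu)\Big\}.
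    \tag{WJKO}
\end{equation}

The function $\Wb$ is not symmetric, and it vanishes whenever $\mu\preceq_c\nu$ in convex order. A bound on the speed therefore does not even make a curve continuous. In return, $\Wb$ has a property that the quadratic Wasserstein distance lacks:
\begin{equation}\label{eq:key}
    \Wb\big(\mu,(1-\theta)\nu+\theta\eta\big)\le(1-\theta)\Wb(\mu,\nu)+\theta\,\Wb(\mu,\eta),\qquad\theta\in[0,1].
\end{equation}
Because of \eqref{eq:key}, convexity under mixtures can take over the role usually played by displacement convexity. Convexity of an energy will always mean convexity under mixtures.

Let $\En$ be convex. The \emph{slope} $\slope(\mu)$ is the least $s\in[0,\infty)$ such that
\[
    \En(\mu)-\En(\nu)\le s\,\Wb(\mu,\nu)\qquad\text{for all }\nu\in\Pt.
\]
It is infinite if there is no such $s$ or if $\En(\mu)=\infty$. By \eqref{eq:key} it suffices to test with $\nu$ close to $\mu$, so this is the usual descending slope. A field $\xi\in L^2(\mu;\R^d)$ is a \emph{subgradient} at $\mu$ if $\En(\mu)<\infty$ and
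\begin{equation}\label{eq:subgrad}
    \En(\nu)\ge\En(\mu)+\E\ip{\xi(X)}{Y-X}\qquad\text{whenever }X\sim\mu,\ Y\sim\nu\in\Pt.
\end{equation}
When the slope is finite there is a unique subgradient of least norm (Lemma \ref{lem:subgrad}), which we denote by $\grad(\mu)$. Martingale motion can lower the energy instantaneously, so we also set
\[
    \Eh(\mu):=\inf\{\En(\nu):\mu\preceq_c\nu\}\le\En(\mu).
\]
Equality holds if $\slope(\mu)<\infty$. Following De Giorgi's definition of curves of maximal slope, we call $(\mu_t)_{t\ge0}$ a \emph{gradient flow} of $\En$ if $\Eh(\mu_0)<\infty$ and there is a nonnegative $g\in L^2(0,\infty)$ with
\begin{align}
    \Wb(\mu_s,\mu_t)&\le\int_s^t g(r)\,\dd r &&\text{for all }0\le s<t, \label{eq:G1}\tag{G1}\\
    \slope(\mu_t)&\le g(t) &&\text{for a.e. }t>0,\label{eq:G2}\tag{G2}\\
    \En(\mu_t)+\int_0^t g(r)^2\dd r&\le\Eh(\mu_0) &&\text{for all }t>0.\label{eq:G3}\tag{G3}
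\end{align}
A convex energy is \emph{admissible} if each of its sublevel sets is weakly closed and has bounded second moments, and the slope is weakly lower semicontinuous on it. This holds whenever the sublevel sets are compact for the quadratic Wasserstein distance (Lemma \ref{lem:subgrad}). In particular it holds for every convex, weakly lower semicontinuous functional of the probability measures on a compact set.

\begin{thm}\label{thm:general}
Let $\En$ be admissible and let $\Eh(\mu_0)<\infty$.
\begin{enumerate}[(i)]
\item The scheme \eqref{eq:WJKO} has solutions. Every sequence of solutions with $\tau\to0$ has a subsequence along which $\mu^\tau_{\lceil t/\tau\rceil}$ converges weakly for all $t\ge0$. The limit is a gradient flow, and its slope is nonincreasing in $t\in[0,\infty)$.
\item Every gradient flow $(\mu_t)$ starting from $\mu_0$ is the family of marginals of a process
\begin{equation}\label{eq:process}
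    X_t=X_0-\int_0^t\grad(\mu_s)(X_s)\,\dd s+M_t,
\end{equation}
where $M$ is a square integrable martingale. For $t>0$ we have
\begin{equation}\label{eq:EDE}
    \En(\mu_t)+\int_0^t\slope(\mu_s)^2\dd s=\Eh(\mu_0),
    \qquad \En(\mu_t)-\min\En\le\frac{R^2}{t},
\end{equation}
where $R<\infty$ is the supremum of $\Wb$ over pairs in $\{\En\le\Eh(\mu_0)\}$.
\end{enumerate}
\end{thm}

By contrast, the Wasserstein flow of a convex energy can stay forever at a point that is not a minimizer. This already happens for $\mu\mapsto\int V\dd\mu$.

Our main result concerns the entropy. From now on $m$ is an arbitrary probability measure on $\R^d$ such that
\begin{equation}\label{eq:tail}
    \int e^{a|x|^2}m(\dd x)<\infty\qquad\text{for some }a>0.
\end{equation}
We write $\Hh(\cdot|m)$ for $\Eh$ when $\En=H(\cdot|m)$. Define the \emph{convex Fisher information}
\[
    \I(\mu|m):=\inf\Big\{\int|\xi|^2\dd\mu:\ \mu=e^um,\ \ \xi(x)\in\partial u(x)\text{ for $m$-a.e. }x\Big\},
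\]
where $u:\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\inf\emptyset=\infty$. If $\mu\in\Pt$ and $\I(\mu|m)<\infty$, there is a unique minimizing field $\xi$, which we denote by $\nabla u$. For absolutely continuous $m$ it is the ordinary gradient.

\begin{thm}\label{thm:entropy}
Let $m$ satisfy \eqref{eq:tail}. Then $\En=H(\cdot|m)$ is admissible, $\slope^2=\I(\cdot|m)$, and $\grad(e^um)=\nabla u$ wherever the slope is finite. If $\Hh(\mu_0|m)<\infty$, the following hold.
\begin{enumerate}[(i)]
\item There is exactly one gradient flow $(\mu_t)$ starting from $\mu_0$, and $\mu^\tau_{\lceil t/\tau\rceil}\to\mu_t$ weakly for every $t$ as $\tau\to0$. The function $t\mapsto\I(\mu_t|m)$ is nonincreasing and is finite for $t>0$. In particular $\mu_t=e^{u_t}m$ with $u_t$ convex for all $t>0$.
\item The flow is the only curve starting from $\mu_0$ that is weakly continuous on $(0,\infty)$ and satisfies
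\begin{gather}
    H(\mu_t|m)+\int_0^t\I(\mu_r|m)\,\dd r\le\Hh(\mu_0|m),\label{eq:EDI}\\
    \int f\,\dd\mu_t-\int f\,\dd\mu_s\ge-\int_s^t\!\!\int\ip{\nabla f}{\nabla u_r}\,\dd\mu_r\,\dd r\label{eq:PDE}
\end{gather}
for all $0\le s<t$ and all convex Lipschitz $f\in C^1(\R^d)$.
\item Any two flows satisfy $H(\mu_t|\nu_t)\le H(\mu_0|\nu_0)$ for all $t\ge0$.
\item If $\I(\mu_0|m)<\infty$, then for every $\tau>0$
\[
    \sup_{k\ge0}\ \dtv(\mu^\tau_k,\mu_{k\tau})^2\le2\tau\,\I(\mu_0|m).
\]
\end{enumerate}
\end{thm}

For smooth positive $m$, part (ii) is a weak form of the system
\[
    \partial_t\mu_t=\mathrm{div}(\mu_t\nabla u_t)+\tfrac12\sum_{i,j}\partial_{ij}\big((\sigma_t\sigma_t^{\top})_{ij}\mu_t\big),
    \qquad \nabla^2u_t\ge0,\qquad (\nabla^2u_t)\,\sigma_t=0.
\]
Informally, the free diffusion in \eqref{eq:BB} is a Lagrange multiplier that keeps $u_t$ convex, and it acts only in directions in which $u_t$ is affine. If $m$ is the standard Gaussian measure and $\I(\mu_0|m)<\infty$, we recover \eqref{eq:FP}. On two points we obtain a nonlinear ordinary differential equation. These cases are treated in Remark \ref{rem:examples}.

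The usual logarithmic Sobolev inequality describes the decay of entropy along \eqref{eq:FP}. Its restriction to convex exponents is a basic tool for the concentration of convex functions \cite{Led97, Ada05, GRST17, SS18}. That inequality cannot be applied along \eqref{eq:FP}, which in general destroys the convexity of $u_t$. The next result identifies an evolution whose decay it describes exactly.

\begin{thm}\label{thm:LSI}
Let $m$ satisfy \eqref{eq:tail} and let $\lambda>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $\mu_0$ of finite entropy, $H(\mu_t|m)\le e^{-2\lambda t}H(\mu_0|m)$ for all $t\ge0$.
\item For every convex Lipschitz $f\in C^1(\R^d)$,
\[
    \Ent_m(e^f)\le\frac1{2\lambda}\int|\nabla f|^2e^f\dd m.
\]
\end{enumerate}
Both hold with $\lambda=D^{-2}$ if $m$ is a product of one or more probability measures whose supports have diameter at most $D>0$.
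\end{thm}

For example, let $m$ be proportional to $e^{-V/\varepsilon}$ on a ball of diameter $D$. The entropy then decays at rate at least $2/D^2$, whatever $V$, $\varepsilon$ and $d$ are. For a double well, the rate of \eqref{eq:FP} is exponentially small in $1/\varepsilon$.

The cost $\Tb$ does not depend on $m$, so the flows for discrete and continuous reference measures live in the same space and can be compared.

\begin{thm}\label{thm:stab}
\begin{enumerate}[(i)]
\item Let $m_n\to m$ weakly, with $\sup_n\int e^{a|x|^2}\dd m_n<\infty$ for some $a>0$. Let $\mu^n_0\to\mu_0$ weakly, with $\Hh(\mu^n_0|m_n)\to\Hh(\mu_0|m)<\infty$. Then for every $t>0$ the corresponding entropy flows satisfy $\mu^n_t\to\mu_t$ weakly and $H(\mu^n_t|m_n)\to H(\mu_t|m)$.
\item Let $\varepsilon,L>0$. Let $m,m'$ satisfy \eqref{eq:tail} and have a coupling concentrated on $\{|x-x'|\le\varepsilon\}$. Start their entropy flows from the probability measures proportional to $e^fm$ and $e^fm'$, where $f$ is convex and $L$-Lipschitz. Then for every $t>0$ there are $X\sim\mu_t$ and $X'\sim\mu_t'$ with
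\[
    \PP\big(|X-X'|>\varepsilon\big)^2\le6\big(\varepsilon L+\sqrt{\varepsilon L^3t}\,\big).
\]
\end{enumerate}
\end{thm}

Part (i) applies almost surely to the empirical measures of an i.i.d.\ sample from any $m$ satisfying \eqref{eq:tail}, with $\mu_0^n$ proportional to $e^fm_n$ and $f$ convex and Lipschitz. The analogous statement for Wasserstein flows is false, because these are constant when the reference measure has finite support.

To our knowledge, gradient flows for $\Tb$ have not been constructed before. The closest results are those of Gigli \cite{Gig10}, who proved uniqueness and stability of the Wasserstein entropy flow under a lower Ricci curvature bound, and the calculus on general metric measure spaces of Ambrosio, Gigli and Savar\'e \cite{AGS14}. The idea of comparing two flows through their mixture is Gigli's. It underlies our uniqueness proof and both error bounds. The passage to the limit in Theorem \ref{thm:stab}(i) follows \cite{SS04, Gig10}. What is specific to $\Tb$ is that the required properties of the slope hold for every $m$ satisfying \eqref{eq:tail}.

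On finite spaces, Maas \cite{Maa11} and Mielke \cite{Mie11} obtained entropy flows from a metric built out of a given Markov chain. An abstract theory for asymmetric distances is developed in \cite{RMS08}. Baradat, Benamou and Vialard \cite{BBV26} study geodesics and gradient flows for martingale transport, where the diffusion is charged. Sauldubois and Zhang \cite{SZ26} use a gradient flow of couplings to solve entropic weak transport problems; there the weak cost is the objective and not the distance.

\section{Notation}

The set $\Pt$ consists of the Borel probability measures on $\R^d$ with finite second moment, and all curves $(\mu_t)$ take values in it. Weak convergence is tested against bounded continuous functions. Along sequences with bounded second moments, integrals of Lipschitz functions then converge as well. We abbreviate $\mu(f):=\int f\dd\mu$ and write $\mu\preceq_c\nu$ if $\mu(f)\le\nu(f)$ for all convex $f$. A martingale kernel is a Markov kernel $K$ with $\int y\,K(x,\dd y)=x$, and $\mu K$ is the image of $\mu$ under $K$.

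We set $H(\mu|m):=\int\log\frac{\dd\mu}{\dd m}\,\dd\mu$ if $\mu\ll m$, and $H(\mu|m):=\infty$ otherwise. Further,
\[
    \Ent_m(h):=m(h\log h)-m(h)\log m(h),\qquad \dtv(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|.
\]
For a convex Lipschitz function $\phi$ we put $Q_0\phi:=\phi$ and
\[
    Q_r\phi(x):=\inf_y\Big\{\phi(y)+\frac{|x-y|^2}{2r}\Big\},\qquad r>0.
\]
This function is convex and Lipschitz in $x$, with constant at most that of $\phi$. It is continuous in $(r,x)$, and for $r>0$ it is $C^1$ with $\partial_rQ_r\phi=-\frac12|\nabla Q_r\phi|^2$.

The norm of $L^2(\PP;\R^d)$ is denoted by $\|\cdot\|$, and time integrals of processes are Bochner integrals in this space. Martingales are not required to have regular paths. In particular $M$ in \eqref{eq:process} may jump immediately after time $0$.

\section{Preliminary results}

We rely on two known results about the static problem.

\begin{prop}[{\cite[Theorem 2.11]{GRST17}}]\label{prop:dual}
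For $\mu,\nu\in\Pt$ and $r>0$,
\[
    \frac1{2r}\Tb(\mu,\nu)=\sup_\phi\big\{\mu(Q_r\phi)-\nu(\phi)\big\},
\]
where $\phi$ ranges over the convex Lipschitz functions that are bounded below.
\end{prop}

\begin{prop}[{\cite[Theorem 1.2]{GJ20}, \cite{Str65}}]\label{prop:attain}
For $\mu,\nu\in\Pt$ the infimum in \eqref{eq:WOT} is attained. It vanishes if and only if $\mu\preceq_c\nu$, and this holds if and only if $\nu=\mu K$ for a martingale kernel $K$.
\end{prop}

The next lemma collects elementary properties of $\Wb$. We include the short proofs.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item $\Wb$ satisfies the triangle inequality and \eqref{eq:key}. Moreover $\Tb\le\mathcal T_2$, and $\mu(f)-\nu(f)\le\Wb(\mu,\nu)$ for convex $1$-Lipschitz $f$.
\item $\Tb$ is jointly convex. It is jointly weakly lower semicontinuous on sets with bounded second moments.
\item For nonnegative $g\in L^2(0,\infty)$, condition \eqref{eq:G1} is equivalent to
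\begin{equation}\label{eq:G1'}
    \Tb(\mu_s,\mu_t)\le(t-s)\int_s^tg(r)^2\dd r\qquad\text{for all }0\le s<t.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a Markov chain $(X,Y,Z)$ we have
\[
    \E[Z-X|X]=\E[Y-X|X]+\E\big[\E[Z-Y|Y]\,\big|X\big],
\]
which gives the triangle inequality. When the law of $X$ is fixed, the function $x\mapsto\E[Y-X|X=x]$ in $L^2(\mu)$ depends affinely on the coupling. This gives \eqref{eq:key}. The other two claims follow from Jensen's inequality.

(ii) By Proposition \ref{prop:dual}, $\Tb$ is a supremum of affine functionals given by integrals of Lipschitz functions.

(iii) One implication is the Cauchy--Schwarz inequality. Conversely, divide $[s,t]$ into $n$ equal cells, and let $h_n$ equal the average of $g^2$ on each cell. Then \eqref{eq:G1'} and the triangle inequality give $\Wb(\mu_s,\mu_t)\le\int_s^t\sqrt{h_n}$. Since $h_n\to g^2$ in $L^1$, we obtain \eqref{eq:G1}.
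\end{proof}

We use the following standard facts about relative entropy. It is jointly convex and jointly weakly lower semicontinuous, and $H(\mu K|\nu K)\le H(\mu|\nu)$ for every Markov kernel $K$. It satisfies Pinsker's inequality $2\dtv^2\le H$, and
\begin{equation}\label{eq:gibbs}
    \nu(w)\le H(\nu|m)+\log m(e^w)\qquad\text{if }\nu(w^-)<\infty.
\end{equation}
For $\theta\in(0,1)$ and $\eta=\theta\mu+(1-\theta)\nu$, put $J_\theta(\mu,\nu):=\theta H(\mu|\eta)+(1-\theta)H(\nu|\eta)$. Then
\begin{equation}\label{eq:J}
    J_\theta(\mu,\nu)=\theta H(\mu|\kappa)+(1-\theta)H(\nu|\kappa)-H(\eta|\kappa)
\end{equation}
for every probability measure $\kappa$ with respect to which $\mu$ and $\nu$ have finite entropy. The choice $\kappa=\nu$ and Pinsker's inequality give, respectively,
\begin{equation}\label{eq:Jbounds}
    J_\theta(\mu,\nu)\le\theta H(\mu|\nu),\qquad \dtv(\mu,\nu)^2\le2J_{1/2}(\mu,\nu).
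\end{equation}

\section{Proofs}

Three lemmas prepare the proof of Theorem \ref{thm:general}. The first relates the slope to the inequality \eqref{eq:subgrad}, which is familiar from the theory of totally convex functionals \cite{CSS23}. Our energies need not be totally convex.

\begin{lemma}\label{lem:subgrad}
Let $\En$ be convex. Then $\slope(\mu)<\infty$ if and only if there is a subgradient at $\mu$. In that case there is a unique subgradient of least norm, and its norm is $\slope(\mu)$. If the sublevel sets of $\En$ are compact for the quadratic Wasserstein distance, then $\En$ is admissible.
\end{lemma}

\begin{proof}
If $\xi$ is a subgradient, conditioning on $X$ in \eqref{eq:subgrad} gives $\slope(\mu)\le\|\xi\|_{L^2(\mu)}$. Conversely, let $s=\slope(\mu)<\infty$ and consider
\[
    \Phi(\xi,\pi):=\En(\nu)-\En(\mu)-\int\ip{\xi(x)}{y-x}\,\pi(\dd x,\dd y).
\]
Here $\xi$ ranges over the weakly compact ball of radius $s$ in $L^2(\mu;\R^d)$, and $\pi$ over the convex set of couplings of $\mu$ with some $\nu$ of finite energy. The function $\Phi$ is affine and weakly continuous in $\xi$, and convex in $\pi$. For every $\pi$,
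\[
    \max_\xi\Phi(\xi,\pi)\ge\En(\nu)-\En(\mu)+s\,\Wb(\mu,\nu)\ge0.
\]
By the minimax theorem \cite{Fan53}, some $\xi$ satisfies $\Phi(\xi,\pi)\ge0$ for all $\pi$. This is a subgradient of norm at most $s$. The subgradients form a closed convex set, so the one of least norm is unique.

Suppose that the sublevel sets are compact, and let $\mu_n\to\mu$ weakly within one of them. Then $\mathcal T_2(\mu_n,\mu)\to0$, so $\limsup_n\Wb(\mu_n,\nu)\le\Wb(\mu,\nu)$ for every $\nu$. Also $\En(\mu)\le\liminf_n\En(\mu_n)$. The inequality defining the slope therefore passes to the limit.
\end{proof}

The construction in part (i) of the next lemma is the usual one for martingales with given marginals, as in \cite{HR13}, with a drift added.

\begin{lemma}\label{lem:curve}
Let $(\mu_t)$ satisfy \eqref{eq:G1} for a nonnegative $g\in L^2(0,\infty)$.
\begin{enumerate}[(i)]
\item There is an adapted process $X_t=X_0+\int_0^tv_s\dd s+M_t$, with $M$ a square integrable martingale, such that $X_t\sim\mu_t$ for all $t$ and $\|v_t\|\le g(t)$ for a.e.\ $t$.
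\item If $\En$ is admissible and \eqref{eq:G2} holds, then $\Eh(\mu_0)\le\En(\mu_t)+\int_0^tg^2$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a finite set $F=\{0=t_0<\dots<t_n\}$, let $(X^F_t)_{t\in F}$ be a Markov chain whose steps are optimal for $\Tb(\mu_{t_i},\mu_{t_{i+1}})$. Put
\[
    A^F_{t_j}:=\sum_{i<j}\E\big[X^F_{t_{i+1}}-X^F_{t_i}\,\big|X^F_{t_i}\big].
\]
Then $X^F-A^F$ is a martingale, and $\|A^F_t-A^F_s\|\le\int_s^tg$ for $s<t$ in $F$. For a fixed finite set $G$, the laws of $(X^F_t,A^F_t)_{t\in G}$ with $F\supseteq G$ have bounded second moments. Direct the sets $F$ by inclusion. By Tychonoff's theorem these laws converge along a subnet, simultaneously for all $G$. The limits are consistent, and Kolmogorov's theorem yields a process $(X_t,A_t)_{t\ge0}$.

We have $X_t\sim\mu_t$, $A_0=0$ and $\|A_t-A_s\|\le\int_s^tg$. By uniform integrability, $M:=X-X_0-A$ is a martingale in the filtration generated by $(X,A)$. The curve $t\mapsto A_t$ is absolutely continuous in a Hilbert space. Hence it is the integral of its derivative $v$, and $\|v_t\|\le g(t)$ a.e.

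(ii) We may assume $\En(\mu_t)<\infty$. Let $h=t/n$. For $r_0\in(0,h)$ put $r_j=r_0+jh$ for $j<n$, and $r_n=t$. The average of $h\sum_{j<n}g(r_j)^2$ over $r_0$ is $\int_0^tg^2$. We can therefore choose $r_0$ so that this sum is at most $\int_0^tg^2$ and \eqref{eq:G2} holds at $r_0,\dots,r_{n-1}$. Then
\[
    \En(\mu_{r_j})-\En(\mu_{r_{j+1}})\le g(r_j)\int_{r_j}^{r_{j+1}}g\le\frac h2\,g(r_j)^2+\frac12\int_{r_j}^{r_{j+1}}g^2.
\]
Summing gives $\En(\mu_{r_0})\le\En(\mu_t)+\int_0^tg^2$. As $n\to\infty$, the measures $\mu_{r_0}$ have a weak limit point $\nu$, which obeys the same bound. Since $\Wb(\mu_0,\mu_{r_0})\to0$, Lemma \ref{lem:basic}(ii) and Proposition \ref{prop:attain} show that $\mu_0\preceq_c\nu$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\En$ be admissible and not identically infinite, and let $\mu\in\Pt$. Then $\En+\frac1{2\tau}\Tb(\mu,\cdot)$ has a minimizer. For every minimizer $\nu$, the number $g:=\Wb(\mu,\nu)/\tau$ satisfies
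\[
    \slope(\nu)\le g\le\slope(\mu),\qquad \En(\nu)+\tau g^2\le\Eh(\mu).
\]
\end{lemma}

\begin{proof}
The sublevel sets of $\En$ are weakly compact, so a minimizer exists by Lemma \ref{lem:basic}(ii). Let $\En(\eta)<\infty$ and compare $\nu$ with $(1-\theta)\nu+\theta\eta$. Convexity of $\En$ and \eqref{eq:key} give
\[
    \frac{\tau g^2}{2}\le\theta\big(\En(\eta)-\En(\nu)\big)+\frac1{2\tau}\Big(\tau g+\theta\big(\Wb(\mu,\eta)-\tau g\big)\Big)^2.
\]
Letting $\theta\downarrow0$ we obtain
\begin{equation}\label{eq:onestep}
    \En(\nu)-\En(\eta)\le g\,\big(\Wb(\mu,\eta)-\tau g\big).
\end{equation}
By the triangle inequality the right side is at most $g\,\Wb(\nu,\eta)$, so $\slope(\nu)\le g$. Applying \eqref{eq:onestep} to all $\eta$ with $\mu\preceq_c\eta$ gives $\En(\nu)+\tau g^2\le\Eh(\mu)$. If $\slope(\mu)<\infty$, it follows that $\tau g^2\le\En(\mu)-\En(\nu)\le\slope(\mu)\,\tau g$.
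\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We prove (ii) first. By Lemma \ref{lem:curve}(ii), equality holds in \eqref{eq:G3}. If $t>0$ and $\slope(\mu_t)<\infty$, we deduce that
\begin{equation}\label{eq:lower}
    \int_t^{t+h}g^2=\En(\mu_t)-\En(\mu_{t+h})\le\slope(\mu_t)\int_t^{t+h}g.
\end{equation}
Together with \eqref{eq:G2} this gives $g(t)=\slope(\mu_t)$ a.e., and hence the identity in \eqref{eq:EDE}. The energy attains its minimum by compactness. The function $e(t):=\En(\mu_t)-\min\En$ satisfies $e\le Rg$ and $e'=-g^2$ a.e. Thus $(1/e)'\ge R^{-2}$ as long as $e>0$, and $e(t)\le R^2/t$.

Take $X$ and $v$ from Lemma \ref{lem:curve}(i), and put $\xi_t:=\grad(\mu_t)(X_t)$, which is defined for a.e.\ $t$. By \eqref{eq:subgrad} and the martingale property,
\[
    -\int_t^{t+h}g^2\ge\E\ip{\xi_t}{X_{t+h}-X_t}=\E\Big\langle\xi_t,\int_t^{t+h}v_s\dd s\Big\rangle.
\]
Hence $\E\ip{\xi_t}{v_t}\le-g(t)^2$ for a.e.\ $t$. Both $\xi_t$ and $v_t$ have norm at most $g(t)$, so $\|\xi_t+v_t\|^2\le0$. This proves \eqref{eq:process}.

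For (i), write $t^\tau:=\tau\lceil t/\tau\rceil$ and $\mu^\tau(t):=\mu^\tau_{\lceil t/\tau\rceil}$. Let $g^\tau$ equal $\Wb(\mu^\tau_k,\mu^\tau_{k+1})/\tau$ on $(k\tau,(k+1)\tau]$. By Lemma \ref{lem:step}, the scheme has solutions, $g^\tau$ is nonincreasing and $g^\tau\le\slope(\mu_0)$. Moreover, for $0\le s<t$,
\begin{equation}\label{eq:discrete}
\begin{gathered}
    \Wb(\mu^\tau(s),\mu^\tau(t))\le\int_{s^\tau}^{t^\tau}g^\tau,\qquad
    \slope(\mu^\tau(t))\le g^\tau(t),\\
    \En(\mu^\tau(t))+\int_0^t(g^\tau)^2\le\Eh(\mu_0).
\end{gathered}
\end{equation}
In particular $g^\tau(t)^2\le(\Eh(\mu_0)-\min\En)/t$, and the measures $\mu^\tau(t)$ have uniformly bounded second moments.

By Helly's theorem, $g^\tau$ converges pointwise on $(0,\infty)$ along a subsequence to a nonincreasing function $g$. By dominated convergence, $\int_0^{t^\tau}g^\tau\to\int_0^tg$. For convex $1$-Lipschitz $f$, the functions
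\[
    t\mapsto\int f\,\dd\mu^\tau(t)+\int_0^{t^\tau}g^\tau
\]
are nondecreasing by Lemma \ref{lem:basic}(i), and they are locally uniformly bounded. Apply Helly's theorem again, with a diagonal argument, to $f(x)=(\ip{p}{x}-c)^+$ for rational $p,c$ with $|p|\le1$. These functions determine a measure in $\Pt$. Hence, along a further subsequence, $\mu^\tau(t)$ converges weakly to some $\mu_t$ for every $t$.

Lower semicontinuity of $\Wb$, $\slope$ and $\En$, together with Fatou's lemma, turns \eqref{eq:discrete} into \eqref{eq:G1}--\eqref{eq:G3}. Here \eqref{eq:G2} holds for every $t>0$. By \eqref{eq:lower} we also have $\slope(\mu_t)\ge g(t+)$. Since $g$ is nonincreasing and bounded by $\slope(\mu_0)$, the slope is nonincreasing on $[0,\infty)$.
\end{proof}

For the entropy, the first task is to compute the subgradients. The implication (c)$\Rightarrow$(a) below is the argument by which weak transport inequalities yield convex logarithmic Sobolev inequalities; compare \cite[Section 8]{GRST17}.

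\begin{lemma}\label{lem:entsub}
Let $m$ satisfy \eqref{eq:tail}, and let $\mu\in\Pt$ and $\xi\in L^2(\mu;\R^d)$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\xi$ is a subgradient of $H(\cdot|m)$ at $\mu$.
\item $\mu=e^um$ for a real Borel function $u$ such that
\begin{equation}\label{eq:pair}
    u(y)\ge u(x)+\ip{\xi(x)}{y-x}\qquad\text{for $m\otimes m$-a.e. }(x,y).
\end{equation}
\item $\mu=e^um$ for a lower semicontinuous convex $u:\R^d\to(-\infty,\infty]$ with $\xi(x)\in\partial u(x)$ for $m$-a.e.\ $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Let $\rho=\dd\mu/\dd m$ and $S_n=\{1/n\le\rho\le n\}$. Take Borel sets $A\subseteq S_n$ and $B$, and let $0<\theta<1/n$. Move mass from $A$ to $B$ according to $\theta\,m|_A\otimes m|_B$, and leave the rest of $\mu$ in place. The resulting measure $\nu_\theta$ has density $\rho+\theta(m(A)\mathbf 1_B-m(B)\mathbf 1_A)$, and \eqref{eq:subgrad} reads
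\[
    \frac{H(\nu_\theta|m)-H(\mu|m)}{\theta}\ge\int_A\int_B\ip{\xi(x)}{y-x}\,m(\dd y)\,m(\dd x).
\]
If $B=\{\rho=0\}$ had positive measure and $m(A)>0$, the left side would tend to $-\infty$ as $\theta\downarrow0$. Hence $u:=\log\rho$ is finite $m$-a.e. For $B\subseteq S_n$ the left side tends to $\int_A\int_B(u(y)-u(x))\,m(\dd y)\,m(\dd x)$. As $A$, $B$ and $n$ are arbitrary, \eqref{eq:pair} follows.

(b)$\Rightarrow$(c). Let $\bar u$ be the supremum of all affine functions that are at most $u$ $m$-a.e. A countable dense subfamily has the same supremum, so $\bar u\le u$ $m$-a.e. By Fubini's theorem, the function $y\mapsto u(x)+\ip{\xi(x)}{y-x}$ belongs to the family for $m$-a.e.\ $x$. Thus $\bar u(x)=u(x)$ and $\xi(x)\in\partial\bar u(x)$ for $m$-a.e.\ $x$.

(c)$\Rightarrow$(a). Choose $y_0$ with $u(y_0)<\infty$. Then $u(x)\le u(y_0)+|\xi(x)||x-y_0|$ a.e., so $H(\mu|m)=\mu(u)<\infty$. For $X\sim\mu$ and $Y\sim\nu\in\Pt$, inequality \eqref{eq:gibbs} gives
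\[
    H(\nu|m)\ge\E[u(Y)]\ge\E[u(X)]+\E\ip{\xi(X)}{Y-X}.\qedhere
\]
\end{proof}

By Lemmas \ref{lem:subgrad} and \ref{lem:entsub}, the squared slope of $H(\cdot|m)$ is $\I(\cdot|m)$, and $\nabla u$ is well defined and is the least subgradient. The next lemma gives the two properties of the slope that, in the Wasserstein setting, are obtained from a curvature bound.

\begin{lemma}\label{lem:fisher}
Let $m$ and all $m_n$ satisfy \eqref{eq:tail}.
\begin{enumerate}[(i)]
\item $\I(\cdot|m)$ is convex on $\Pt$.
\item If $m_n\to m$ and $\mu_n\to\mu$ weakly, with $\mu_n,\mu\in\Pt$, then $\I(\mu|m)\le\liminf_n\I(\mu_n|m_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu=e^um$ and $\mu'=e^{u'}m$ have finite $\I$. Put $e^w:=\theta e^u+(1-\theta)e^{u'}$ and $b:=\theta e^{u-w}$. By concavity of the logarithm,
\begin{equation}\label{eq:logsum}
\begin{split}
    w(y)-w(x)&=\log\big(b(x)e^{u(y)-u(x)}+(1-b(x))e^{u'(y)-u'(x)}\big)\\
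    &\ge b(x)\big(u(y)-u(x)\big)+(1-b(x))\big(u'(y)-u'(x)\big).
\end{split}
\end{equation}
So $w$ satisfies \eqref{eq:pair} with $\xi=b\nabla u+(1-b)\nabla u'$. By convexity of the square,
\[
    \int|\xi|^2e^w\dd m\le\theta\,\I(\mu|m)+(1-\theta)\,\I(\mu'|m).
\]

(ii) We may assume that $\I(\mu_n|m_n)$ is bounded and convergent. Write $\mu_n=e^{u_n}m_n$ as in Lemma \ref{lem:entsub}(c). We have $m_n(u_n>L)\le e^{-L}$ and $\mu_n(u_n<-L)\le e^{-L}$. By tightness and Markov's inequality, there are an $L$ independent of $n$ and points $x_n,y_n$ such that $\nabla u_n(x_n)\in\partial u_n(x_n)$ and
\[
    |y_n|\le L,\quad u_n(y_n)\le L,\qquad |x_n|\le L,\quad|\nabla u_n(x_n)|\le L,\quad u_n(x_n)\ge-L.
\]
By convexity it follows that, for $\mu_n$-a.e.\ $x$,
\begin{equation}\label{eq:twosided}
    -L-L(|x|+L)\le u_n(x)\le L+|\nabla u_n(x)|\,(|x|+L).
\end{equation}
Hence the laws $\Theta_n$ of $(x,r,p)=(x,u_n(x),\nabla u_n(x))$ under $\mu_n$ are tight. Pass to a subsequence with weak limit $\Theta$. Its first marginal is $\mu$.

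The closed condition
\begin{equation}\label{eq:closed}
    r'\ge r+\ip{p}{x'-x}
\end{equation}
holds $\Theta_n\otimes\Theta_n$-a.e. It therefore holds for any two points $(x,r,p)$ and $(x',r',p')$ in the support of $\Theta$. Taking $x=x'$ shows that $r=u(x)$ on this support for some real function $u$. We can take $u$ Borel because the support is $\sigma$-compact.

Let $\phi$ be continuous with compact support. By \eqref{eq:twosided}, $\phi(x)e^{-r}$ is bounded on a closed set that carries all the $\Theta_n$. Hence
\[
    m(\phi)=\lim_nm_n(\phi)=\lim_n\int\phi(x)e^{-r}\dd\Theta_n=\int\phi\,e^{-u}\dd\mu.
\]
Thus $\mu=e^um$. Averaging \eqref{eq:closed} over $p$ shows that $\xi(x):=\E_\Theta[p\,|\,x]$ satisfies \eqref{eq:pair}. By Lemma \ref{lem:entsub},
\[
    \I(\mu|m)\le\int|\xi|^2\dd\mu\le\int|p|^2\dd\Theta\le\lim_n\I(\mu_n|m_n).\qedhere
\]
\end{proof}

Both error bounds come from one comparison of discrete trajectories.

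\begin{lemma}\label{lem:compare}
Let $m,m'$ satisfy \eqref{eq:tail}, and let $\kappa$ be a coupling of them concentrated on $\{|x-x'|\le\varepsilon\}$, where $\varepsilon\ge0$. Suppose that $\nu_k=e^{u_k}m\in\Pt$, $k\ge0$, satisfy $\I(\nu_k|m)\le L^2$ and
\begin{equation}\label{eq:traj}
    \Tb(\nu_k,\nu_{k+1})\le\tau^2\I(\nu_k|m),\qquad
    H(\nu_{k+1}|m)+\tau\I(\nu_{k+1}|m)\le H(\nu_k|m).
\end{equation}
Suppose the same for $\nu'_k=e^{u'_k}m'$ with respect to $m'$. Put
\[
    \alpha_k:=e^{u_k(x)}\kappa,\qquad\alpha'_k:=e^{u'_k(x')}\kappa,\qquad j_k:=J_{1/2}(\alpha_k,\alpha_k').
\]
Then $j_k\le j_0+\tau L^2+2k\varepsilon L$ for all $k$.
\end{lemma}

\begin{proof}
Let $\eta_k:=\frac12(\alpha_k+\alpha'_k)$ and $s_k^2:=\frac12(\I(\nu_k|m)+\I(\nu'_k|m'))$. Fix $k$ and write $\eta_k=e^w\kappa$. We couple $Z=(X,X')\sim\eta_k$ and $\widetilde Z=(Y,Y')\sim\eta_{k+1}$ by tossing a fair coin. On heads, draw $Z$ from $\alpha_k$. Then draw $Y$ from the kernel, evaluated at $X$, of an optimal coupling for $\Tb(\nu_k,\nu_{k+1})$. Finally draw $Y'$ from the conditional law of $\kappa$ given that the first coordinate is $Y$. On tails, do the same with the primed objects and with the roles of the coordinates exchanged.

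The vector $\Delta:=\frac12(Y-X+Y'-X')$ lies within $\varepsilon$ of both $Y-X$ and $Y'-X'$. Conditioning first on $Z$ and the coin, we obtain from \eqref{eq:traj} that
\[
    \|\E[\Delta|Z]\|\le\tau s_k+\varepsilon.
\]
Let $b:=\frac12e^{u_k(X)-w(Z)}$, $\xi:=\nabla u_k(X)$ and $\xi':=\nabla u'_k(X')$. Since $b$ is the conditional probability of heads given $Z$, we have $\E[b|\xi|^2+(1-b)|\xi'|^2]=s_k^2$. As in \eqref{eq:logsum},
\begin{align*}
    w(\widetilde Z)-w(Z)&\ge b\ip{\xi}{Y-X}+(1-b)\ip{\xi'}{Y'-X'}\\
    &\ge\ip{b\xi+(1-b)\xi'}{\Delta}-\varepsilon\big(b|\xi|+(1-b)|\xi'|\big).
\end{align*}
By \eqref{eq:gibbs} and the Cauchy--Schwarz inequality,
\[
    H(\eta_k|\kappa)-H(\eta_{k+1}|\kappa)\le\E\big[w(Z)-w(\widetilde Z)\big]\le\tau s_k^2+2\varepsilon s_k.
\]
On the other hand, $H(\alpha_k|\kappa)=H(\nu_k|m)$ and $H(\alpha'_k|\kappa)=H(\nu'_k|m')$. By \eqref{eq:traj}, the average of these two entropies drops by at least $\tau s_{k+1}^2$ from step $k$ to step $k+1$. Hence \eqref{eq:J} gives
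\[
    j_{k+1}-j_k\le\tau(s_k^2-s_{k+1}^2)+2\varepsilon L,
\]
and the claim follows by summation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The slope and the least subgradient were identified above. By \eqref{eq:gibbs} with $w=a|x|^2$, the sublevel sets of $H(\cdot|m)$ have bounded second moments. They are weakly closed, and the slope is lower semicontinuous by Lemma \ref{lem:fisher}(ii). So the entropy is admissible and Theorem \ref{thm:general} applies.

\emph{Proof of (iii).} Let $(\mu_t)$ and $(\nu_t)$ be gradient flows, with associated functions $g$ and $g'$. Put
\[
    \eta_t:=\theta\mu_t+(1-\theta)\nu_t,\qquad \bar g^2:=\theta g^2+(1-\theta)g'^2.
\]
The pair $(\eta,\bar g)$ satisfies \eqref{eq:G1} by Lemma \ref{lem:basic}(ii) and (iii), and \eqref{eq:G2} by Lemma \ref{lem:fisher}(i). Apply Lemma \ref{lem:curve}(ii) to $\eta$, and \eqref{eq:G3} to $\mu$ and $\nu$. For $t>0$, identity \eqref{eq:J} then gives
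\[
    J_\theta(\mu_t,\nu_t)\le\theta\Hh(\mu_0|m)+(1-\theta)\Hh(\nu_0|m)-\Hh(\eta_0|m).
\]
By compactness and Proposition \ref{prop:attain}, there is a martingale kernel $K$ with $H(\eta_0K|m)=\Hh(\eta_0|m)<\infty$. The measures $\mu_0K$ and $\nu_0K$ are bounded by multiples of $\eta_0K$, so they have finite entropy. They dominate $\mu_0$ and $\nu_0$ in convex order. The right side above is therefore at most $J_\theta(\mu_0K,\nu_0K)$. By \eqref{eq:Jbounds},
\[
    \theta H(\mu_t|\eta_t)\le J_\theta(\mu_t,\nu_t)\le\theta H(\mu_0K|\nu_0K)\le\theta H(\mu_0|\nu_0).
\]
Divide by $\theta$ and let $\theta\downarrow0$. Then $\eta_t\to\nu_t$, and (iii) follows by lower semicontinuity.

\emph{Proof of (i).} Uniqueness is the case $\mu_0=\nu_0$ of (iii). All subsequential limits in Theorem \ref{thm:general}(i) thus coincide, so the scheme converges and $\I(\mu_t|m)$ is nonincreasing. By \eqref{eq:EDE}, $\I(\mu_t|m)\le\Hh(\mu_0|m)/t$.

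\emph{Proof of (ii).} For the flow, \eqref{eq:EDI} follows from \eqref{eq:EDE}. For $0<s<t$, convexity of $u_s$ and monotonicity of $\I$ give
\[
    \mu_t(u_s)\ge\mu_s(u_s)-\I(\mu_s|m)^{1/2}\,\Wb(\mu_s,\mu_t)\ge H(\mu_s|m)-(t-s)\,\I(\mu_s|m).
\]
Since the entropy is nonincreasing, we obtain
\[
    H(\mu_t|\mu_s)=H(\mu_t|m)-\mu_t(u_s)\le(t-s)\,\I(\mu_s|m).
\]
So the flow is continuous in total variation on $(0,\infty)$.

Let $X$ be the process \eqref{eq:process}, with drift $v_r=-\nabla u_r(X_r)$. For a partition $(r_j)$ of $[s,t]$, convexity of $f$ and the martingale property give
\[
    \mu_t(f)-\mu_s(f)\ge\sum_j\int_{r_j}^{r_{j+1}}\E\ip{\nabla f(X_{r_j})}{v_r}\,\dd r.
\]
As $r\mapsto\|M_r\|^2$ is monotone, $r\mapsto X_r$ is continuous in $L^2$ outside a countable set. Letting the mesh tend to zero yields \eqref{eq:PDE}.

Conversely, let $(\mu_t)$ be any curve as in (ii), and put $g(r)^2:=\I(\mu_r|m)$. Then \eqref{eq:G2} and \eqref{eq:G3} hold. To prove \eqref{eq:G1} we adapt Kuwada's argument \cite{GKO13}. Fix $0\le s<t$, let $\phi$ be convex and Lipschitz, and put $f_r:=Q_{t-r}\phi$. For a partition $(r_j)$ of $[s,t]$ we have
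\begin{align*}
    \mu_{r_{j+1}}(f_{r_{j+1}})-\mu_{r_{j+1}}(f_{r_j})&=\frac12\int_{r_j}^{r_{j+1}}\mu_{r_{j+1}}\big(|\nabla f_r|^2\big)\,\dd r,\\
    \mu_{r_{j+1}}(f_{r_j})-\mu_{r_j}(f_{r_j})&\ge-\frac12\int_{r_j}^{r_{j+1}}\Big(\mu_r\big(|\nabla f_{r_j}|^2\big)+g(r)^2\Big)\dd r,
\end{align*}
where the second line uses \eqref{eq:PDE}. Add the two lines and sum over $j$. As the mesh tends to zero, both gradient terms converge boundedly to $\mu_r(|\nabla f_r|^2)$ for every $r\in(s,t)$, so they cancel. We are left with
\[
    \mu_s(Q_{t-s}\phi)-\mu_t(\phi)\le\frac12\int_s^tg^2.
\]
By Proposition \ref{prop:dual} this is \eqref{eq:G1'}. The curve is thus a gradient flow, and (i) applies.

\emph{Proof of (iv).} The scheme satisfies \eqref{eq:traj} by Lemma \ref{lem:step}. The sequence $(\mu_{k\tau})_k$ satisfies it by \eqref{eq:G1}, \eqref{eq:EDE} and the monotonicity of $\I$; here $\Hh(\mu_0|m)=H(\mu_0|m)$ because the initial slope is finite. Along both sequences, $\I$ is at most $L^2:=\I(\mu_0|m)$. Apply Lemma \ref{lem:compare} with $m'=m$, the diagonal coupling and $\varepsilon=0$. Since $j_0=0$, we get $j_k\le\tau\I(\mu_0|m)$. The claim follows from \eqref{eq:Jbounds}.
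\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LSI}]
Assume (i). Given $f$, let $\mu_0$ be proportional to $e^fm$, so that $\I(\mu_0|m)\le\mu_0(|\nabla f|^2)<\infty$. By \eqref{eq:EDE} and the monotonicity of $\I$,
\[
    H(\mu_0|m)-t\,\I(\mu_0|m)\le H(\mu_t|m)\le e^{-2\lambda t}H(\mu_0|m).
\]
Letting $t\downarrow0$ gives $2\lambda H(\mu_0|m)\le\mu_0(|\nabla f|^2)$, which is (ii).

Assume (ii). We claim that $2\lambda H(\mu|m)\le\I(\mu|m)$ for all $\mu\in\Pt$. Let $\mu=e^um$ and $\xi=\nabla u$ be as in Lemma \ref{lem:entsub}(c), and let $u^*$ be the convex conjugate of $u$. For large $n$ define
\[
    f_n(x):=\max_{|p|\le n}\Big\{\ip{p}{x}-u^*(p)-\frac{|p|^2}{2n}\Big\}.
\]
The maximizer $p_n(x)$ is unique. Hence $f_n$ is convex, $n$-Lipschitz and $C^1$, with $\nabla f_n=p_n$. Also $f_n\uparrow u$. If $\xi(x)\in\partial u(x)$, then $|p_n(x)|\le|\xi(x)|$. This is clear when $|\xi(x)|>n$, and otherwise it holds because $\xi(x)$ is a competitor that maximizes $\ip{p}{x}-u^*(p)$. Therefore
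\[
    2\lambda\Ent_m(e^{f_n})\le\int|\nabla f_n|^2e^{f_n}\dd m\le\I(\mu|m).
\]
Since $m(e^{f_n})\to1$, Fatou's lemma proves the claim. Now \eqref{eq:EDE} and Gronwall's lemma give $H(\mu_t|m)\le e^{-2\lambda t}\Hh(\mu_0|m)$ for $t>0$, which implies (i).

For the last assertion we recall the argument of \cite{Led97}. Suppose that the support of $m$ has diameter at most $D$, and let $c$ be the minimum of $f$ on it. On the support we have $0\le f-c\le D|\nabla f|$. Using $z-1+e^{-z}\le z^2/2$ for $z\ge0$, we get
\[
    \Ent_m(e^f)\le\int\big((f-c)e^f-e^f+e^c\big)\dd m\le\frac{D^2}2\int|\nabla f|^2e^f\dd m.
\]
This extends to products by the subadditivity of $\Ent$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(i) The measure $m$ satisfies \eqref{eq:tail} by lower semicontinuity. After discarding finitely many $n$, the numbers $\Hh(\mu_0^n|m_n)$ are bounded by a constant $C$. The functions $g_n(t):=\I(\mu^n_t|m_n)^{1/2}$ are nonincreasing, and $g_n(t)^2\le C/t$. By \eqref{eq:gibbs}, the second moments of $\mu^n_t$ are bounded uniformly in $n$ and $t>0$. The same holds at $t=0$, because $\mu_0^n$ is dominated in convex order by a measure of entropy at most $C$.

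The extraction in the proof of Theorem \ref{thm:general}(i) therefore applies, with $t^\tau$ replaced by $t$. Every subsequence has a further subsequence along which $g_n\to g$ pointwise on $(0,\infty)$ and $\mu^n_t\to\nu_t$ weakly for all $t\ge0$. The pair $(\nu,g)$ satisfies \eqref{eq:G1} by Lemma \ref{lem:basic}(ii), and \eqref{eq:G2} by Lemma \ref{lem:fisher}(ii). It satisfies \eqref{eq:G3} by the joint lower semicontinuity of $H$ and Fatou's lemma. Uniqueness gives $\nu_t=\mu_t$. Finally, \eqref{eq:EDE} and Fatou's lemma yield
\[
    \limsup_nH(\mu^n_t|m_n)\le\Hh(\mu_0|m)-\int_0^tg^2=H(\mu_t|m),
\]
so the entropies converge as well.

(ii) Let $\kappa$ be the given coupling. Both flows have $\I\le L^2$ at all times. When sampled with any step $\tau$ they satisfy \eqref{eq:traj}, as in the proof of Theorem \ref{thm:entropy}(iv). The logarithms of the two normalizing constants differ by at most $\varepsilon L$, so $|u_0(x)-u'_0(x')|\le2\varepsilon L$ $\kappa$-a.e. Hence $j_0\le\varepsilon L$ by \eqref{eq:Jbounds}. Apply Lemma \ref{lem:compare} with $k=\lceil\sqrt{tL/(2\varepsilon)}\,\rceil$ and $\tau=t/k$. This gives
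\[
    \dtv(\alpha_k,\alpha'_k)^2\le2j_k\le6\varepsilon L+4\sqrt{2\varepsilon L^3t}\le6\big(\varepsilon L+\sqrt{\varepsilon L^3t}\,\big).
\]
Couple $Z\sim\alpha_k$ and $Z'\sim\alpha'_k$ so that $\PP(Z\ne Z')=\dtv(\alpha_k,\alpha_k')$. Let $X$ be the first coordinate of $Z$, and $X'$ the second coordinate of $Z'$. Then $X\sim\mu_t$ and $X'\sim\mu'_t$, and $|X-X'|\le\varepsilon$ a.s.\ on $\{Z=Z'\}$.
\end{proof}

\begin{remark}\label{rem:examples}
The martingale acts only where $u_t$ is affine, in the following sense. For the entropy flow and a.e.\ $t$, inequality \eqref{eq:gibbs} together with \eqref{eq:process} and \eqref{eq:EDE} gives, as $h\downarrow0$,
\begin{align*}
    0&\le\E\big[u_t(X_{t+h})-u_t(X_t)-\ip{\nabla u_t(X_t)}{X_{t+h}-X_t}\big]\\
    &\le H(\mu_{t+h}|m)-H(\mu_t|m)+h\,\I(\mu_t|m)+o(h)=o(h).
\end{align*}

Let $m$ be the standard Gaussian measure and let $\I(\mu_0|m)<\infty$. By Mehler's formula and H\"older's inequality, the Ornstein--Uhlenbeck semigroup keeps $u_t$ convex. Along it the entropy is dissipated at rate $\I$, and the Wasserstein speed is at most $\I^{1/2}$ \cite{AGS08}. It therefore satisfies \eqref{eq:G1}--\eqref{eq:G3} and is the flow of Theorem \ref{thm:entropy}.

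Next let $m=(1-q)\delta_0+q\delta_1$ and $\mu=(1-p)\delta_0+p\delta_1$, with $0<q\le p<1$. Put $\ell(p):=\log\frac{p(1-q)}{q(1-p)}$. By \eqref{eq:pair}, $\nabla u(0)=0$ and $\nabla u(1)=\ell(p)$. Taking expectations in \eqref{eq:process}, we find that in this range the flow solves
\[
    \dot p_t=-p_t\,\ell(p_t).
\]
So the flow is nonlinear in general. If $p_0>q$, the process $X$ has to jump. This is why \eqref{eq:process} contains a general martingale where \eqref{eq:BB} has a Brownian integral.
\end{remark}

\begin{remark}
Uniqueness in Theorem \ref{thm:entropy} refers to the marginals; we make no claim about the law of $X$. In the generality of Theorem \ref{thm:general} even the marginals need not be unique. Indeed, let $\En$ vanish on the measures supported in the closed unit ball and be infinite elsewhere. Then every curve of such measures that increases in convex order is a gradient flow.
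\end{remark}

\begin{thebibliography}{GRST17}

\bibitem[Ada05]{Ada05}
R.~Adamczak, \emph{Logarithmic Sobolev inequalities and concentration of measure for convex functions and polynomial chaoses}, Bull. Pol. Acad. Sci. Math. \textbf{53} (2005), 221--238.

\bibitem[AGS08]{AGS08}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, second ed., Birkh\"auser, 2008.

\bibitem[AGS14]{AGS14}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below}, Invent. Math. \textbf{195} (2014), 289--391.

\bibitem[BB00]{BB00}
J.-D. Benamou and Y.~Brenier, \emph{A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem}, Numer. Math. \textbf{84} (2000), 375--393.

\bibitem[BBV26]{BBV26}
A.~Baradat, J.-D. Benamou, and F.-X. Vialard, \emph{Martingale and signed diffusive optimal transport: geodesics and gradient flows}, arXiv:2611.19210, 2026.

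\bibitem[CSS23]{CSS23}
G.~Cavagnari, G.~Savar\'e, and G.~E. Sodini, \emph{A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces}, arXiv:2305.05211, 2023.

\bibitem[Fan53]{Fan53}
K.~Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A. \textbf{39} (1953), 42--47.

\bibitem[Gig10]{Gig10}
N.~Gigli, \emph{On the heat flow on metric measure spaces: existence, uniqueness and stability}, Calc. Var. Partial Differential Equations \textbf{39} (2010), 101--120.

\bibitem[GJ20]{GJ20}
N.~Gozlan and N.~Juillet, \emph{On a mixture of Brenier and Strassen theorems}, Proc. Lond. Math. Soc. \textbf{120} (2020), 434--463.

\bibitem[GKO13]{GKO13}
N.~Gigli, K.~Kuwada, and S.~Ohta, \emph{Heat flow on Alexandrov spaces}, Comm. Pure Appl. Math. \textbf{66} (2013), 307--331.

\bibitem[GLS25]{GLS25}
N.~Gozlan, T.~Le~Gouic, and P.-M. Samson, \emph{On the quadratic barycentric transport problem}, arXiv:2509.04935, 2025.

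\bibitem[GNW25]{GNW25}
I.~Guo, S.~Nilsson, and J.~Wiesel, \emph{Dynamic characterization of barycentric optimal transport problems and their martingale relaxation}, arXiv preprint, November 2025.

\bibitem[GRST17]{GRST17}
N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali, \emph{Kantorovich duality for general transport costs and applications}, J. Funct. Anal. \textbf{273} (2017), 3327--3405.

\bibitem[HR13]{HR13}
F.~Hirsch and B.~Roynette, \emph{On $\R^d$-valued peacocks}, ESAIM Probab. Stat. \textbf{17} (2013), 444--454.

\bibitem[JKO98]{JKO98}
R.~Jordan, D.~Kinderlehrer, and F.~Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. \textbf{29} (1998), 1--17.

\bibitem[Led97]{Led97}
M.~Ledoux, \emph{On Talagrand's deviation inequalities for product measures}, ESAIM Probab. Statist. \textbf{1} (1997), 63--87.

\bibitem[Maa11]{Maa11}
J.~Maas, \emph{Gradient flows of the entropy for finite Markov chains}, J. Funct. Anal. \textbf{261} (2011), 2250--2292.

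\bibitem[Mie11]{Mie11}
A.~Mielke, \emph{A gradient structure for reaction--diffusion systems and for energy-drift-diffusion systems}, Nonlinearity \textbf{24} (2011), 1329--1346.

\bibitem[RMS08]{RMS08}
R.~Rossi, A.~Mielke, and G.~Savar\'e, \emph{A metric approach to a class of doubly nonlinear evolution equations and applications}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{7} (2008), 97--169.

\bibitem[SS04]{SS04}
E.~Sandier and S.~Serfaty, \emph{Gamma-convergence of gradient flows with applications to Ginzburg--Landau}, Comm. Pure Appl. Math. \textbf{57} (2004), 1627--1672.

\bibitem[SS18]{SS18}
Y.~Shu and M.~Strzelecki, \emph{A characterization of a class of convex log-Sobolev inequalities on the real line}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{54} (2018), 2075--2091.

\bibitem[Str65]{Str65}
V.~Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. \textbf{36} (1965), 423--439.

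\bibitem[SZ26]{SZ26}
N.~Sauldubois and X.~Zhang, \emph{Projected McKean--Vlasov dynamics for entropic weak optimal transport}, arXiv:2605.30560, 2026.

\end{thebibliography}

\end{document}
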